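\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AoR}{\mathrm{AoR}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks
\begin{document}

\title{The Minimum Age of Information of Static Single-Relay Schedules to Within Half a Slot, and When Opportunistic Relaying Pays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a cooperative status update system with independent memoryless erasure links, one transmitter per slot, and a relay whose link to the destination is better than the direct link. Li, Chen, Zhou and Li proposed age-oriented opportunistic relaying (AoR) for this system as an alternative to dedicating slots to the relay. We ask how well dedicated slots can do. We prove a closed-form lower bound on the average Age of Information (AoI) of every static schedule, i.e., every slot assignment that is independent of the channels and the arrivals, and we construct a schedule within half a slot of the bound. When the update generation probability can be chosen freely, the best static schedule is strictly better than optimized AoR whenever the latter uses the relay, although it needs neither acknowledgements nor sensing. The largest improvement factor is exactly $8/5$. With $K$ identical relays that do not overhear one another, the comparison can reverse: the worst-case ratio of the best static AoI to that of optimized AoR is $\sqrt{\pi K/8}+O(1)$.
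\end{abstract}

\section{Introduction}
A remote monitor is useful only if what it knows is recent. Age of Information (AoI) measures this by the age of the newest update that the monitor holds \cite{kaul}. When a sensor has a poor link to its monitor, a half-duplex relay can help, but every slot given to the relay is a slot in which no newer update leaves the sensor. The slots can be divided in advance, or on the fly from acknowledgements (ACKs). The first option is much simpler for low-cost devices, so it is important to know what it costs in freshness.

Li, Chen, Zhou and Li \cite{aor} took the second option. They argued that conventional protocols, which dedicate resources to the relay, are sub-optimal for the AoI. They proposed the age-oriented opportunistic relaying (AoR) protocol, computed its average AoI, and optimized the update generation probability. The follow-up \cite{journal} added a relay-prioritized protocol and a numerical comparison with the optimal ACK-based policy. Less is known without ACKs. Pan \emph{et al.} \cite{pan} analyzed two particular feedback-free schemes with a direct link, in one of which the source and the relay alternate. Tripathi, Talak and Modiano \cite{ttm} optimized independent and identically distributed (i.i.d.) slot assignments along fixed routes. Cyclic schedules were optimized in \cite{gamgam,liy} for two sources sharing a single hop, where neither age feeds into the other. The choice between static and dynamic relaying has also been studied for the diversity-multiplexing tradeoff \cite{kolte}. We know of no earlier AoI converse that is close to tight over all static schedules of the relay channel, even without a direct link. The difficulty is that the ages at the relay and the destination are coupled, so a schedule might gain by sending updates through the system in waves. On longer lines it does gain in this way \cite[Sec.~IV]{ttm}.

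In this paper we prove such a converse for the three-node model of \cite{aor}. We first observe that the average AoI of AoR equals that of an i.i.d. slot assignment whose source always has a fresh update. We then show that the optimized AoR formula, evaluated at transformed link probabilities and increased by $1/2$, is a lower bound for every static schedule. An explicit schedule comes within half a slot of it, and the gap vanishes as the links weaken (Theorem~1). This settles how far static schedules can improve on AoR when the generation probability is a design variable. They improve on it exactly when optimized AoR uses the relay, and by a factor of at most $8/5$, which is attained (Theorem~2). Finally, with $K$ identical relays that do not overhear one another, static schedules lose a worst-case factor of $\sqrt{\pi K/8}+O(1)$ against AoR (Theorem~3).

\section{System Model and Protocol Description}
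We use the slotted model of \cite{aor}, with a source (S), a half-duplex relay (R) and a destination (D). One node transmits one update per slot. The S-D, S-R and R-D links succeed with probabilities $P_1$, $P_2$ and $P_3$, independently across links and slots. Throughout,
\begin{equation}
0\le P_1<P_3\le1,\qquad 0<P_2\le 1, \label{range}
\end{equation}
and $1/0=\infty$. A transmission by S reaches at least one of R and D with probability
\[
Q=1-(1-P_1)(1-P_2)>P_1 .
\]
At the start of each slot, S independently obtains a new update with probability $p\in(0,1]$.

\subsection{Protocol Description}
Under AoR, S repeats an update until R or D acknowledges it. If only R does, R takes over until D decodes. A new update at S preempts the one in service, which R detects by sensing.

A \emph{static schedule} is a sequence $u_0,u_1,\ldots\in\{0,1\}$. It may be aperiodic or random, but it is independent of the channels and the arrivals. If $u_t=1$ (an S slot), S broadcasts its newest update. If $u_t=0$ (an R slot), R sends its newest update. Every node keeps the newest update it has seen. Sending an older update or idling cannot reduce any age, so excluding these actions loses nothing.

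\subsection{AoI Definition}
Let $\Delta(t)$ be the age of the update held by D at the start of slot $t$. An update generated and delivered in slot $t$ gives $\Delta(t+1)=1$. The average AoI is
\begin{equation}
\bar\Delta=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[\Delta(t)]. \label{avg}
\end{equation}
With $y=(1-p)/p$, the average AoI of AoR \cite[Eq.~(26)]{aor} can be written as
\begin{equation}
\bar\Delta_{\AoR}(p)=\frac{(1+Qy)(1+P_3y)}{P_1+QP_3y}. \label{aor}
\end{equation}
We denote its minimum over $p$ by $\bar\Delta^*_{\AoR}$. We denote by $\bar\Delta^*$ the infimum of \eqref{avg} over all static schedules and all $p$.

\section{Analysis and Optimization of Average AoI}
In this section we first reduce a static schedule to a linear recursion. We then bound $\bar\Delta^*$ from both sides, compare it with $\bar\Delta^*_{\AoR}$, and extend the comparison to several relays.

\subsection{Analysis of Average AoI}
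\textit{\underline{Lemma} 1:} Under a static schedule, neither \eqref{avg} nor the corresponding lower limit depends on the initial ages. The average AoI at generation probability $p$ is that at $p=1$ plus $(1-p)/p$.

Proof: Let $\pi_t$ be the probability that at time $t$ the destination has no update generated in a slot $s\ge0$. It is nonincreasing, and $\E[\Delta(t)]\ge t\pi_t$. If $\pi_t\not\to0$, both limits are infinite for all initial ages. Otherwise, changing the initial ages changes $\E[\Delta(t)]$ by $O(\pi_t)\to0$.

Now fix the schedule and the channel outcomes. If D holds the update of slot $s$ when $p=1$, then for general $p$ it holds the update that S held in slot $s$. In steady state, that update had mean age $(1-p)/p$ in slot $s$, and $s$ is independent of the arrivals. \hfill$\blacksquare$

We therefore set $p=1$ for static schedules. Let $\rho(t)$ be the smaller of the ages at R and D. Given the schedule, define $m_t=\E[\rho(t)]$ and $g_t=\E[\Delta(t)-\rho(t)]$. In an S slot, $\rho$ is reset to one with probability $Q$ and $\Delta$ with probability $P_1$, so
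\begin{equation}
\begin{aligned}
m_{t+1}&=(1-Q)m_t+1,\\
g_{t+1}&=(1-P_1)g_t+(Q-P_1)m_t .
\end{aligned}\label{S}
\end{equation}
In an R slot, $\Delta-\rho$ is cleared with probability $P_3$, so
\begin{equation}
m_{t+1}=m_t+1,\qquad g_{t+1}=(1-P_3)g_t. \label{R}
\end{equation}

For $0\le a<\min\{q,b\}$ and $0<f\le1$, define
\[
F(f;a,q,b)=\frac1{qf}+\frac{q-a}{q\,[af+b(1-f)]},
\]
and write $c=q-a$, $e=b-a$ and $h=\sqrt{ce}$. The function $F$ is convex in $f$, and its derivative vanishes when $af+b(1-f)=hf$. Its minimizer is therefore
\begin{equation}
f^*(a,q,b)=\min\Big\{1,\frac{b}{e+h}\Big\}. \label{fstar}
\end{equation}
The conditions $f^*<1$, $a<h$ and $1/a>1/q+1/b$ are equivalent, and the minimum is
\begin{equation}
\Phi(a,q,b)=\begin{cases}
\dfrac{(\sqrt{q-a}+\sqrt{b-a})^2}{qb},&\frac1a>\frac1q+\frac1b,\\[2mm]
1/a,&\text{otherwise.}
\end{cases}\label{Phi}
\end{equation}

\textit{\underline{Lemma} 2:} The i.i.d. schedule with $\Pr(u_t=1)=f$ has average AoI $F(f;P_1,Q,P_3)$. For $f=1/(1+Qy)$ this equals \eqref{aor}. Hence
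\begin{equation}
\bar\Delta^*\le\bar\Delta^*_{\AoR}=\Phi(P_1,Q,P_3). \label{same}
\end{equation}

Proof: Average \eqref{S} and \eqref{R} with weights $f$ and $1-f$. The coordinates of the fixed point are the two terms of $F$. If $1/f=1+Qy$, then $P_1f+P_3(1-f)=f(P_1+QP_3y)$, and substitution gives \eqref{aor}. The map $p\mapsto f$ is a bijection of $(0,1]$. \hfill$\blacksquare$

For $P_1=0$, the first claim of Lemma~2 is the two-hop case of \cite[Theorem~1]{ttm}.

To treat arbitrary schedules, we put the recursion in the form of the trapezoidal rule. From now on,
\begin{equation}
a=\frac{2P_1}{2-P_1},\quad q=\frac{2Q}{2-Q},\quad b=\frac{2P_3}{2-P_3}, \label{abq}
\end{equation}
and $c,e,h$ refer to these values. The transformation lowers each reciprocal by $1/2$, and $q,b\le2$. For any sequence $z$, put $\delta z_t=z_{t+1}-z_t$ and $\hat z_t=(z_t+z_{t+1})/2$.

\textit{\underline{Lemma} 3:} Let $r_t=m_t-\frac12$ and $w_t=au_t+b(1-u_t)$. Then $\E[\Delta(t)]=r_t+g_t+\frac12$ and
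\begin{equation}
\delta r_t=1-qu_t\hat r_t,\qquad \delta g_t=cu_t\hat r_t-w_t\hat g_t. \label{mid}
\end{equation}

Proof: In an S slot, \eqref{S} gives $q\hat r_t=Qm_t$ and $a(\hat r_t+\hat g_t)=P_1(m_t+g_t)$. In an R slot, \eqref{R} gives $b\hat g_t=P_3g_t$. Substituting these into \eqref{S} and \eqref{R} yields \eqref{mid}. \hfill$\blacksquare$

For example, when S and R alternate, $\hat r_t$ and $\hat g_t$ are constant in steady state. Summing \eqref{mid} over one period gives
\begin{equation}
\bar\Delta_{\mathrm{alt}}=F(\tfrac12;a,q,b)+\tfrac12. \label{alt}
\end{equation}

\subsection{Optimization of Average AoI}
The \emph{balanced schedule} of density $f$ is
\begin{equation}
u_t=\lfloor (t+1)f+\omega\rfloor-\lfloor tf+\omega\rfloor, \label{bal}
\end{equation}
where the phase $\omega$ is drawn once, uniformly from $[0,1)$. Such sequences go back to Hajek \cite{hajek} in the open-loop control of queues. Our main result is the following.

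\textit{\underline{Theorem} 1:} Assume \eqref{range}, let $a,q,b$ be given by \eqref{abq}, and put $\Lambda=\Phi(a,q,b)+\frac12$. Every static schedule has average AoI at least $\Lambda+(1-p)/p$. The balanced schedule of density $f^*(a,q,b)$ exceeds this bound by at most $\max\{q,b\}/4$. In particular,
\begin{equation}
\Lambda\le\bar\Delta^*\le\Lambda+\frac{\max\{q,b\}}4\le\Lambda+\frac{\max\{Q,P_3\}}2. \label{main}
\end{equation}

Proof: See Appendices A and B.

\textit{\underline{Remark} 1:} The gap in \eqref{main} is at most half a slot, and it tends to zero as $Q,P_3\to0$ although the AoI tends to infinity. By \eqref{alt}, the lower bound is attained whenever $f^*(a,q,b)=1/2$. For instance, if $P_1=0$ and $P_2=P_3=P$, alternation is optimal among all static schedules and $\bar\Delta^*=4/P-3/2$.

\textit{\underline{Remark} 2:} The converse does not extend to longer lines. On three perfect hops with one transmitter per slot, applying \eqref{abq} to the optimal i.i.d. formula of \cite{ttm} and adding $1/2$ gives $5$. Activating the hops in cyclic order gives an average AoI of $4$.

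\textit{\underline{Theorem} 2:} Assume \eqref{range}. If $1/P_1\le1/Q+1/P_3$, then $\bar\Delta^*=\bar\Delta^*_{\AoR}=1/P_1$. Otherwise,
\begin{equation}
1<\frac{\bar\Delta^*_{\AoR}}{\bar\Delta^*}\le\min\Big\{\frac85,\ \frac{2}{2-\max\{Q,P_3\}}\Big\}. \label{ratio}
\end{equation}
The value $8/5$ is attained at $(P_1,P_2,P_3)=(0,1,1)$.

Proof: See Appendix C.

\textit{\underline{Remark} 3:} By Lemma~2, the first case is exactly the one in which $p=1$ is optimal for AoR, so that R never transmits. Thus the threshold of \cite[Theorem~1]{aor}, which was derived for one protocol, is also the exact threshold for a relay to be useful under any static schedule.

\textit{\underline{Remark} 4:} Theorem~2 lets each scheme choose its own $p$, and the static schedule chooses $p=1$. When updates are scarce, AoR can be better. For $P_1=0$ and $P_2=P_3=P$, \eqref{aor} equals $y+2/P+1/(P^2y)$, while the best static schedule at the same $p$ gives $y+4/P-3/2$. Theorem~1 also places no limit on ACK-based policies such as those of \cite{journal}.

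\subsection{Extension to Multiple Relays}
Suppose now that there are $K$ relays, each with its own independent links of success probabilities $P_2$ and $P_3$. The relays do not overhear one another's updates. A static schedule assigns each slot to S or to one relay, independently of the channels and the arrivals. Lemma~1 holds with the same proof. Let $\bar\Delta^*_K$ be the infimum of the average AoI over these schedules and $p$.

In AoR, we let the acknowledging relay of smallest index take over, with ideal ACK signalling as in \cite{aor}. This is the one-relay protocol with $Q$ replaced by $Q_K=1-(1-P_1)(1-P_2)^K$. The worst-case cost of static scheduling relative to optimized AoR is thus
\[
\Gamma_K=\sup\frac{\bar\Delta^*_K}{\Phi(P_1,Q_K,P_3)},
\]
where the supremum is over \eqref{range}. Theorem~2 gives $\Gamma_1=1$.

\textit{\underline{Theorem} 3:} For every $K\ge1$,
\[
\sqrt{\pi K/8}\le\Gamma_K\le\sqrt{\pi K/8}+13 .
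\]

Proof: See Appendix D.

\section{Numerical Results and Discussions}
Table~\ref{tab} evaluates the closed-form expressions above. The last column is the smaller of \eqref{alt} and the first upper bound in \eqref{main}.

\begin{table}[h]
\caption{Optimized AoR and bounds on the best static schedule}
\label{tab}
\centering
\begin{tabular}{c|ccc}
$(P_1,P_2,P_3)$&$\bar\Delta^*_{\AoR}$&Lower bound $\Lambda$&Upper bound\\\hline
$(0.25,0.8,0.8)$&3.38&2.77&2.85\\
$(0,1,1)$&4&2.5&2.5\\
$(0,0.1,0.1)$&40&38.5&38.5\\
$(0,0.02,0.1)$&104.72&102.87&102.90
\end{tabular}
\end{table}

The first row is an operating point of \cite{aor}, where the optimal generation probability for AoR is $0.677$. Plain alternation lowers the AoI by about $16\%$, and no static schedule can improve on alternation by more than $3\%$. At the other operating point $(0.5,0.8,0.8)$ of \cite{aor}, Theorem~2 gives $\bar\Delta^*=2$ exactly. The last two rows illustrate the weak-link regime, in which optimized AoR and the best static schedule agree to first order.

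\section{Conclusions}
We determined, to within half a slot, the minimum average AoI of static schedules in the three-node cooperative system. When updates can be generated freely, these schedules match or beat optimized AoR, by a factor of at most $8/5$. With many identical relays they can be worse by a factor of order $\sqrt K$, because they cannot tell which relay holds the newest update. The exactly optimal static schedule for general link probabilities remains open.

\section*{Appendix}
\subsection*{A. Proof of Theorem 1: Lower Bound}
By Lemma~1 and Fatou's lemma, it suffices to take $p=1$ and a deterministic schedule, and to bound the lower limit of the averages of $d_t=m_t+g_t$. We choose initial ages with $m_0\ge1/Q$ and $g_0>0$. By \eqref{S} and \eqref{R}, $m_t\ge1/Q$ for all $t$, and $m_{t+1}\le m_t$ in every S slot.

\emph{1) Strong direct link.} Suppose that $1/P_1\le1/Q+1/P_3$, and take also $d_0\ge1/P_1$. If $d_t\ge1/P_1$, an S slot gives $d_{t+1}=(1-P_1)d_t+1\ge1/P_1$, and an R slot gives
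\[
d_{t+1}=(1-P_3)d_t+P_3\Big(m_t+\frac1{P_3}\Big)\ge\frac1{P_1}.
\]
So the lower limit is at least $1/P_1=1/a+1/2$. This covers the second case of $\Phi(a,q,b)$, because $1/a\le1/q+1/b$ implies $1/P_1\le1/Q+1/P_3$. It remains to prove the bound $(\sqrt c+\sqrt e)^2/(qb)+1/2$.

\emph{2) Balance relations.} We may assume that the lower limit is finite. Let $T\to\infty$ along a sequence that attains it. Since $d_{t+1}\le d_t+1$ and $\sum_{t<T}d_t=O(T)$, we have $d_T=O(\sqrt T)$. Hence $r_T,g_T=o(T)$. All sums over $t$ below run over $0\le t<T$.

Summing the first equation of \eqref{mid} gives
\begin{equation}
W:=\sum u_t\hat r_t=T/q+o(T). \label{b1}
\end{equation}
Multiplying that equation by $\hat r_t$ and using $\hat r_t\delta r_t=(r_{t+1}^2-r_t^2)/2$ gives
\begin{equation}
\sum\hat r_t\ge q\sum u_t\hat r_t^2-r_0^2/2. \label{b2}
\end{equation}
Summing the second equation, with $w_t=b-eu_t$, gives
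\begin{equation}
b\sum\hat g_t=cW+e\sum u_t\hat g_t+o(T). \label{b3}
\end{equation}

\emph{3) A logarithmic constraint.} If $t$ and $t+1$ are both S slots, then
\[
\delta g_{t+1}=(1-P_1)\delta g_t+(Q-P_1)\delta m_t\le(1-P_1)\delta g_t .
\]
Hence, in each maximal run of S slots in $[0,T)$, the slots with $\delta g_t>0$ form an initial segment, on which $g$ is concave. If nonempty, this segment is called a \emph{rising block}. Every other S slot forms a block by itself. If $N$ is the number of R slots, there are at most $N+1$ rising blocks.

For a block $B$, let $n_B$ be its length, and let $x_B>0$ and $y_B>0$ be the averages of $\hat r_t$ and $\hat g_t$ over it. Let $g^-$ and $g^+$ be the values of $g$ just before and just after it. By \eqref{mid},
\[
\psi_B:=n_B\Big(\frac{cx_B}{y_B}-a\Big)=\frac{g^+-g^-}{y_B}\le\frac{2(g^+-g^-)}{g^++g^-}.
\]
The last step is an equality for a single slot. For a rising block it holds because concavity gives $y_B\ge(g^++g^-)/2$. We claim that
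\begin{equation}
\sum_B\psi_B\le bN+o(T). \label{claim}
\end{equation}

If $P_3=1$, then $\psi_B\le2=b$ on rising blocks and $\psi_B\le0$ on the others, which proves \eqref{claim}.

If $P_3<1$, then every $g_t$ is positive. Put $L_B=\ln(g^+/g^-)$ and $\phi(L)=2\tanh(L/2)$, so that $\psi_B\le\phi(L_B)$. Put also $\ell=-\ln(1-P_3)$ and $\theta=\phi'(\ell)>0$, and note that $\phi(\ell)=b$. As $\phi$ is concave on $[0,\infty)$, a rising block satisfies
\[
\psi_B\le(b-\theta\ell)+\theta L_B,\qquad\text{with } b-\theta\ell\ge0 .
\]
Any other block has $(1-P_1)g^-\le g^+\le g^-$, so $-\ell\le L_B\le0$ because $P_1<P_3$. Since $\phi'\ge\theta$ on $[-\ell,0]$, it satisfies $\psi_B\le\theta L_B$. Each R slot lowers $\ln g$ by $\ell$, so $\sum_BL_B=\ell N+\ln(g_T/g_0)$. Adding up,
\[
\sum_B\psi_B\le b(N+1)+\theta\ln(g_T/g_0),
\]
which proves \eqref{claim}. Since $N=T-\sum_Bn_B$, we can restate it as
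\begin{equation}
\sum_Bn_B\Big(\frac{cx_B}{y_B}+e\Big)\le bT+o(T). \label{b4}
\end{equation}

\emph{4) Geometric means.} The weights $n_Bx_B/W$ sum to one. Let $X$ and $V$ be the geometric means of $x_B$ and $y_B/x_B$ under these weights. The weighted AM-GM inequality gives
\begin{align*}
\sum_Bn_Bx_B^2&\ge WX,&\sum_Bn_By_B&\ge WV,\\
\sum_Bn_B\frac{x_B}{y_B}&\ge\frac W{XV},&\sum_Bn_B&\ge\frac WX .
\end{align*}
The second line, together with \eqref{b1} and \eqref{b4}, shows that
\[
X\ge(1-o(1))\frac{c/V+e}{qb}.
\]
By convexity, $\sum u_t\hat r_t^2\ge\sum_Bn_Bx_B^2$. The first line and \eqref{b1}--\eqref{b3} therefore give
\begin{align*}
\frac1T\sum(\hat r_t+\hat g_t)&\ge(1-o(1))\Big(X+\frac{c+eV}{qb}\Big)-o(1)\\
&\ge(1-o(1))\frac{c+e+c/V+eV}{qb}-o(1).
\end{align*}
Now $c/V+eV\ge2\sqrt{ce}$, and the left side equals $T^{-1}\sum d_t-\frac12+o(1)$. This proves the lower bound. \hfill$\blacksquare$

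\subsection*{B. Proof of Theorem 1: Upper Bound}
Take $p=1$ and $f=f^*(a,q,b)$. If $f=1$, the average AoI is $1/P_1=\Lambda$. So assume that $a<h$ and $f=b/(e+h)<1$, and put $\beta=af+b(1-f)=hf$.

Extend \eqref{bal} to all integers $t$. Both kinds of slot occur with bounded gaps, so the triangular recursion \eqref{S}--\eqref{R} has a unique bounded solution, which is stationary and attracts all others. Let $\av\cdot$ denote expectation over $\omega$. For bounded jointly stationary $z,z'$, the identity $\delta(zz')=\hat z\,\delta z'+\hat z'\delta z$ gives
\begin{equation}
\av{\delta z}=0,\quad\av{\hat z\,\delta z'}=-\av{\hat z'\delta z},\quad\av{\hat z\,\delta z}=0. \label{parts}
\end{equation}

Let $\sigma_t=\frac12-\{tf+\omega\}$, where the braces denote the fractional part. Then $\delta\sigma=u-f$. Given $u=1$, $\hat\sigma$ is uniform on an interval of length $f$ centered at zero. Given $u=0$, the same holds with length $1-f$. Therefore
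\begin{equation}
\av{u\hat\sigma^2}=\frac{f^3}{12},\qquad\av{w\hat\sigma^2}=\frac{af^3+b(1-f)^3}{12}=\frac{qf^3C}{12b}, \label{mom}
\end{equation}
where, using $(1-f)/f=(h-a)/b$ and $h^2\le qb$,
\begin{equation}
C=\frac{ab}q+\frac{(h-a)^3}{qb}\le\frac{ab}q+h-a. \label{C}
\end{equation}

\emph{1) The excess AoI.} Put $\xi=r-1/(qf)$ and $\eta=g-c/(q\beta)$. The average AoI is $\Lambda+\av{\hat\xi}+\av{\hat\eta}$. With $\nu=cb/(qf\beta)$, \eqref{mid} becomes
\[
\delta\xi=-\delta\sigma/f-qu\hat\xi,\qquad\delta\eta=\nu\,\delta\sigma+cu\hat\xi-w\hat\eta .
\]
Thus $z=\xi+\sigma/f$ and $\zeta=\eta-\nu\sigma+cz/q$ satisfy
\begin{equation}
\delta z=-qu\hat\xi,\qquad\delta\zeta=-w\hat\eta. \label{zz}
\end{equation}
In particular $\av{u\hat\xi}=\av{w\hat\eta}=0$. Define $I=-\av{u\hat\sigma\hat\xi}$ and $J=\av{w\hat\sigma\hat\eta}$. Using $u=f+\delta\sigma$, $w=\beta-e\,\delta\sigma$ and \eqref{parts},
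\[
f\av{\hat\xi}=\av{\hat\sigma\,\delta\xi}=qI,\qquad
\beta\av{\hat\eta}=-e\av{\hat\sigma\,\delta\eta}=e(cI+J).
\]
The excess over $\Lambda$ is therefore
\begin{equation}
\mathcal E=(q+h)I/f+eJ/\beta. \label{exc}
\end{equation}

\emph{2) Bounds on $I$ and $J$.} From $\av{\hat z\,\delta z}=0$ we get $I=f\av{u\hat\xi^2}$. The Cauchy--Schwarz inequality and \eqref{mom} give $I^2\le(f^3/12)(I/f)$, so $I\le f^2/12$.

By \eqref{zz}, $z$ is unchanged in R slots, while in S slots $z_{t+1}=(1-Q)z_t+Q\hat\sigma_t/f$ with $|\hat\sigma_t/f|\le1/2$. As $z$ is bounded, it follows that $|z|\le1/2$. Write $\|v\|=\av{wv^2}^{1/2}$, so that $\|\hat z\|\le\sqrt\beta/2$. From $\av{\hat\zeta\,\delta\zeta}=0$ we get $\|\hat\eta\|^2=\av{w\hat\eta(\nu\hat\sigma-c\hat z/q)}$. Hence
\[
J\le\|\hat\sigma\|\,\|\hat\eta\|\le\nu\|\hat\sigma\|^2+\frac{c\sqrt\beta}{2q}\|\hat\sigma\| .
\]
Substituting into \eqref{exc}, with \eqref{mom}, $ce=h^2$ and $\beta=hf$, gives
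\begin{equation}
12\,\mathcal E\le(q+h)f+C+\sqrt{3Cf^2h^3/(qb)}. \label{exc2}
\end{equation}

\emph{3) Simplification.} Let $\mu=\max\{q,b\}$. Since $(c+h)f=bc/h=h+ac/h$, we have $(q+h)f\le h+a+ac/h$. There are two cases.

If $c\ge e$, then $a<h\le c$ gives $ac/h\le a+c-h$, and \eqref{C} gives $C\le h$.

If $c<e$, then $ac/h\le a$. Moreover,
\[
\frac{ab}q=a+\frac{(e-c)a}{a+c}\le a+\frac{(e-c)h}{h+c}=a+e-h,
\]
so \eqref{C} gives $C\le e$.

In both cases $C\le\mu$ and $(q+h)f+C\le2a+h+\max\{c,e\}\le2\mu$. Finally,
\[
\frac{f^2h^3}{qb}=b\cdot\frac cq\cdot\frac h{(\sqrt c+\sqrt e)^2}\le\frac\mu4 .
\]
So \eqref{exc2} gives $12\,\mathcal E\le(2+\sqrt3/2)\mu<3\mu$. The last inequality in \eqref{main} follows from $2P/(2-P)\le2P$. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem 2}
The first case follows from step 1 of Appendix A and \eqref{same}. Assume from now on that $1/P_1>1/Q+1/P_3$, which implies $1/a>1/q+1/b$.

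\emph{1) Strict improvement.} Let $f=f^*(P_1,Q,P_3)\in(0,1)$. For small $|\lambda|$, let $u$ be the stationary Markov chain with $\Pr(u_t=1\mid u_{t-1})=f+\lambda(u_{t-1}-f)$. The four numbers $\E[m_t\mathbf 1\{u_{t-1}=i\}]$ and $\E[g_t\mathbf 1\{u_{t-1}=i\}]$, $i=0,1$, obey an affine recursion that is continuous in $\lambda$ and stable at $\lambda=0$. So their limits exist and are continuous near $\lambda=0$. In steady state, \eqref{S} and \eqref{R} give
\begin{align*}
f\,\E[m_t]&=1/Q-\Cov(u_t,m_t),\\
[P_1f+P_3(1-f)]\,\E[g_t]&=1-P_1/Q\\
&\quad+(P_3-P_1)\Cov(u_t,g_t).
\end{align*}
Since $m_t$ and $g_t$ depend only on earlier slots, the two covariances equal $\lambda\Cov(u_{t-1},m_t)$ and $\lambda\Cov(u_{t-1},g_t)$. At $\lambda=0$,
\begin{align*}
\frac{\Cov(u_{t-1},m_t)}{f(1-f)}&=-Q\,\E[m_t]<0,\\
\frac{\Cov(u_{t-1},g_t)}{f(1-f)}&=(Q-P_1)\E[m_t]+(P_3-P_1)\E[g_t]>0 .
\end{align*}
For small $\lambda<0$, both means are therefore strictly below their values at $\lambda=0$. Those values sum to $\bar\Delta^*_{\AoR}$ by Lemma~2.

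\emph{2) Upper bounds.} Put $A=1-P_1/P_3$ and $B=1-P_1/Q$, and let $X=\sqrt{A/q}$ and $Y=\sqrt{B/b}$. Since $a/b\le P_1/P_3$ and $a/q\le P_1/Q$, \eqref{Phi} gives
\[
\bar\Delta^*_{\AoR}=\big(\sqrt{A/Q}+\sqrt{B/P_3}\big)^2,\quad\Lambda\ge(X+Y)^2+\tfrac12 .
\]
As $X^2=(1-Q/2)A/Q$ and $Y^2=(1-P_3/2)B/P_3$, the second bound in \eqref{ratio} follows.

Next, $A/Q=X^2+A/2\le X^2+\min\{X^2,\frac12\}$, because $q\le2$ and $A\le1$. Also,
\[
\sqrt{X^2+\min\{X^2,\tfrac12\}}\le\tfrac45\sqrt2X+\tfrac15 .
\]
Indeed, the two sides agree at $X=1/\sqrt2$, and the left side has slope $\sqrt2$ before this point and at most one after it. The same argument applies to $B/P_3$ and $Y$. By convexity of the square,
\[
\bar\Delta^*_{\AoR}\le\big(\tfrac45\sqrt2(X+Y)+\tfrac15\cdot2\big)^2\le\tfrac85(X+Y)^2+\tfrac45\le\tfrac85\Lambda .
\]
At $(0,1,1)$ we have $\bar\Delta^*_{\AoR}=4$, and $\bar\Delta^*=5/2$ by Remark~1. \hfill$\blacksquare$

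\subsection*{D. Proof of Theorem 3}
\emph{1) Lower bound.} Let $P_1=0$, $P_2P_3<1$ and $\gamma=-\ln(1-P_2P_3)$. As in Appendix A, it suffices to bound the lower limit for $p=1$ and a deterministic schedule. Let $u_t$ indicate the S slots.

Fix $n\ge0$. For $t\ge n$, let $N_t$ count the pairs $t-n\le i<j<t$ with $u_i=1$ and $u_j=0$. Call such a pair \emph{good} if the relay that owns slot $j$ hears S in slot $i$ and reaches D in slot $j$. This has probability $P_2P_3$. If no pair is good, then $\Delta(t)>n$. Harris's inequality \cite{harris} states that decreasing events of independent binary variables are positively correlated. Hence $\Pr(\Delta(t)>n)\ge\exp(-\gamma N_t)$.

Let $N'_t$ count the pairs in the same window with $u_i=0$ and $u_j=1$. Then $N_t+N'_t\le n^2/4$. Moreover, $N_t-N'_t=\sum_{i<j}(u_i-u_j)$, whose partial sums over $t$ telescope and stay bounded. So the time average of $N_t$ is at most $n^2/8+o(1)$. Applying Jensen's inequality and summing over $n$,
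\[
\bar\Delta^*_K\ge\sum_{n\ge0}\exp(-\gamma n^2/8)\ge\sqrt{2\pi/\gamma}.
\]
Take $P_2=\varepsilon/K$ and $P_3=\varepsilon$ with $\varepsilon\to0$. The right side is asymptotic to $\sqrt{2\pi K}/\varepsilon$, while $\Phi(0,Q_K,P_3)\sim4/\varepsilon$. This gives $\Gamma_K\ge\sqrt{\pi K/8}$.

\emph{2) A round-robin schedule.} Use frames of two slots. The first slot belongs to S, and the second goes to the relays in cyclic order. We ignore the direct link, which can only help.

From a frame boundary $t$ in steady state, number the frames backwards as $1,2,\ldots$, and label the relays so that relay $k$ owns frames $k,k+K,\ldots$. Let $G_k$ be the most recent frame in which relay $k$ reached D. Let $H_k\ge0$ be the number of further frames back to its latest reception from S. These variables are independent, and $\Delta(t)\le2\min_k(G_k+H_k)$.

For integers $x=iK+j$ with $i\ge0$ and $0\le j<K$,
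\[
\frac1K\sum_k\Pr(G_k>x)=(1-P_3)^i\Big(1-\frac{jP_3}K\Big)\le\exp\Big(\!-\frac{P_3x}K\Big).
\]
Also, $\Pr(H_k>x)\le\exp(-P_2x)$ for real $x\ge0$. Let $E_1,E_2$ be independent exponential variables with rates $P_3/K$ and $P_2$. For a uniformly chosen $k$, $G_k+H_k$ is then stochastically smaller than $1+E_1+E_2$. By the AM-GM inequality,
\[
\Pr\big(\min_k(G_k+H_k)>x+1\big)\le\Pr(E_1+E_2>x)^K .
\]
The age grows by at most one inside a frame. Hence $\bar\Delta^*_K\le2\E[Z]+3$, where $Z$ is the minimum of $K$ independent copies of $E_1+E_2$.

If $\alpha_1\le\alpha_2$ are the two rates, the reciprocal hazard rate of $E_1+E_2$ at $x$ is
\[
\frac1{\alpha_1}+\frac{\alpha_2-\alpha_1}{\alpha_1\alpha_2[\exp((\alpha_2-\alpha_1)x)-1]}\le\frac1{\alpha_1}+\frac1{\alpha_1\alpha_2x},
\]
read as a limit when the rates are equal. So the reciprocal hazard rate of $Z$ is at most $A+B/x$, where now
\[
A=\max\Big\{\frac1{KP_2},\frac1{P_3}\Big\},\qquad B=\frac1{P_2P_3}.
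\]
The function $x(s)=As+\sqrt{2Bs}$ satisfies $x'(s)\ge A+B/x(s)$. Therefore $\Pr(Z>x(s))\le\exp(-s)$, which gives $\E[Z]\le A+\sqrt{\pi B/2}$ and
\begin{equation}
\bar\Delta^*_K\le\sqrt{2\pi B}+2A+3. \label{rr}
\end{equation}

\emph{3) Comparison.} Let $M=\Phi(P_1,Q_K,P_3)$. The definition of $F$ shows that $M\ge\max\{1/Q_K,1/P_3\}\ge1$. Put $\epsilon=P_1M$.

If $\epsilon\ge\min\{1/2,2/\sqrt K\}$, we give every slot to S. Then $\bar\Delta^*_K/M\le1/\epsilon\le\max\{2,\sqrt K/2\}$, which is within the claimed bound.

Otherwise $\epsilon<1/2$, so $M$ is given by the first case of \eqref{Phi}. Since $P_1/Q_K$ and $P_1/P_3$ are at most $\epsilon$,
\[
M\ge\frac{4(1-\epsilon)}{\sqrt{Q_KP_3}},\qquad KP_2\ge Q_K-P_1\ge(1-\epsilon)Q_K .
\]
It follows that $A\le2M$ and $\sqrt{2\pi B}\le\sqrt{\pi K/8}\,(1-\epsilon)^{-3/2}M$. On $[0,1/2]$ we have $(1-\epsilon)^{-3/2}\le1+4\epsilon$, and here $\epsilon<2/\sqrt K$. So \eqref{rr} gives
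\[
\bar\Delta^*_K/M\le\sqrt{\pi K/8}+\sqrt{8\pi}+7<\sqrt{\pi K/8}+13 .
\]
This proves the upper bound. \hfill$\blacksquare$

\end{document}
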